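# The memory needed to track two communities in Gaussian dynamic networks

Claude

*Autonomous unpublished manuscript*

Global methods for dynamic community detection revisit every network many times. Online methods read each network once and keep a summary. We determine how large this summary must be for two communities with Markov label changes and Gaussian edge weights, as the number of nodes $n$ tends to infinity. If an online algorithm keeps $b$ bits per pair of nodes, the least signal-to-noise ratio at which it can estimate the current communities exceeds the unconstrained threshold by $\Theta(4^{-b})$. Thus no fixed $b$ attains the threshold, and coming within $\varepsilon$ of it takes $\frac14n^2\log_2(1/\varepsilon)+O(n^2)$ bits. The implied constants depend only on the rate of label change. The lower bound allows arbitrary encodings, unlimited computation and up to $\exp(n^{1/3})$ periods. The matching algorithm knows the model parameters, uses random numbers that are not charged to memory, and stores one quantized matrix and one vector.

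community detection | dynamic networks | memory lower bounds | rate–distortion theory

Communities too weak to be seen in one network may become visible in a sequence of networks. Liu, Choi, Xie and Roeder (1) exploit this with PisCES, which couples the eigenvectors of adjacent periods and returns to the data at each iteration. In their simulations it matches or outperforms an evolutionary method that moves through the sequence once (2). Their theory concerns optimization, and it does not say whether returning to the data is necessary. An evolutionary method could keep far more than a few eigenvectors. How much must it keep to detect what a global method detects?

Without memory constraints, the relevant threshold was predicted by Ghasemian et al. (3). Later work introduced a dynamic Bethe–Hessian (4), computed the limiting mutual information of multi-view models (5), and established sharp spectral thresholds for Gaussian weights (6). Streaming community detection has been studied with fixed labels (7, 8). Memory lower bounds for other planted problems (9, 10) also concern a fixed hidden structure. To our knowledge, none of these results locates a detection threshold as a function of memory when many bits are allowed per matrix entry. The closest analogue we know is in information theory: a Gaussian relay with a link of finite rate cannot match one with an unlimited link (11).

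We determine the gap between the online and unconstrained thresholds up to a constant factor, at every memory rate. The main new ingredient is a lower bound on the entropy of the posterior correlation matrix of the labels. It holds whatever the algorithm has remembered so far, and it shows that every finite summary loses a definite amount of information at every period.

> **Significance.** Weak communities in a changing network can be found only by pooling evidence over time. For two communities and Gaussian weights, we quantify the cost of pooling without rereading the past. Near the detection threshold, an online method needs a full matrix of memory, at a precision that grows without bound. An iteration that rereads the networks needs to exchange only one vector per period.

## Methods

**Dynamic Networks with Gaussian Weights.** Labels $x_t\in\{\pm1\}^n$ follow equation 14 of ref. 1 with two classes. The vector $x_0$ is uniform. At each step, each label is independently retained with probability $\rho\in(0,1)$ and is otherwise redrawn uniformly. For $t\ge1$ we observe

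$$Y_{t,ij}=\theta\,x_{ti}x_{tj}+W_{t,ij},\qquad i<j,\qquad \theta=\lambda/\sqrt n,\tag{1}$$

where the $W_{t,ij}$ are independent standard normal variables. This is the usual Gaussian counterpart of the block model (12). We regard $Y_t$ either as a vector of length $N=\binom n2$ or as a symmetric matrix with zero diagonal.

One network alone has threshold $\lambda=1$. The threshold of ref. 3 for a long sequence is

$$\lambda_c^2=\frac{1-\rho^2}{1+\rho^2}.$$

**Online Algorithms.** An *online algorithm of rate $b$* maintains a string $M_t$ of $\lfloor bN\rfloor$ bits. From $(M_{t-1},Y_t)$ it computes $M_t$ and a unit vector $v_t$, and it then discards $Y_t$. These maps are arbitrary measurable functions. They may depend on $n$, $t$, $\lambda$, $\rho$ and a common source of random numbers that is independent of the model and is not charged to memory. Accuracy is measured by

$$\mathrm{ov}_t=\langle v_t,x_t\rangle^2/n,$$

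the inner product of the estimated and true projection matrices. A random guess has expected overlap $1/n$.

An *archiving algorithm of rate $b$* may also consult all of $M_1,\dots,M_{t-1}$. Our lower bound applies to this larger class.

**Quantized Block Elimination.** Fix a window length $w$ and parameters $\kappa>0$ and $\sigma\ge0$. Let $\Sigma=(\rho^{|s-t|})_{s,t\le w}$. Its inverse is tridiagonal, with off-diagonal entries $-\beta$, where $\beta=\rho/(1-\rho^2)$. For $t=1,\dots,w$, compute

$$P_t'=\big((\Sigma^{-1})_{tt}+\kappa^2\big)I-\frac{\kappa\,Y_t}{\sqrt{n(1+\sigma^2)}}-\beta^2P_{t-1}^{-1},\tag{2}$$

omitting the last term when $t=1$.

The stored matrix $P_t$ is a rounded version of $P_t'$, with step $\Delta=\kappa\sigma\sqrt{12/(n(1+\sigma^2))}$. We use subtractive dither (13). For each entry $p$ on or above the diagonal, draw $d$ uniformly from $[0,\Delta]$ using the common random source. Store the integer $j$ nearest to $(p+d)/\Delta$, and let the entry of $P_t$ be $j\Delta-d$. When $\sigma=0$ there is no rounding.

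At time $w$, output the eigenvector of $P_w$ with smallest eigenvalue. Keep it, to $O(\log n)$ bits per coordinate, as the estimate while the next window is processed.

## Results

Theorem 1 is proved in *SI Appendix*, sections S1–S4, and Theorem 2 in section S5. In both, $\rho$, $b$ and $\lambda$ are fixed as $n\to\infty$.

**Theorem 1.** *For each $\rho\in(0,1)$ there is $c>0$ with the following property. Let $b>0$ and $\lambda^2\le\lambda_c^2+c\,4^{-b}$. In the model of Eq. 1, every archiving algorithm of rate $b$ satisfies*

$$\max_{t\le\exp(n^{1/3})}\mathbb E\,\mathrm{ov}_t=O(n^{-1/8}),$$

*where the implied constant depends only on $\rho$ and $b$.*

**Theorem 2.** *For each $\rho\in(0,1)$ there is $C<\infty$ with the following property. Let $b>0$ and $\lambda^2>\lambda_c^2+C\,4^{-b}$. For suitable $w,\kappa,\sigma$ and large $n$, quantized block elimination is an online algorithm of rate $b$, and in the model of Eq. 1,*

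$$\liminf_{n\to\infty}\ \inf_{t\ge w}\ \mathbb E\,\mathrm{ov}_t>0.$$

Let $\lambda_*(b)$ be the infimum of the $\lambda$ for which some algorithm of rate $b$ has nonvanishing expected overlap at some time $t\le\exp(n^{1/3})$. For both online and archiving algorithms, the theorems give

$$c\,4^{-b}\le\lambda_*(b)^2-\lambda_c^2\le C\,4^{-b}\qquad\text{for all }b>0.\tag{3}$$

Equivalently, at $\lambda^2=\lambda_c^2+\varepsilon$ with $0<\varepsilon<1$, the least sufficient rate is $\frac12\log_2(1/\varepsilon)+O(1)$. The proofs also show that $\lambda_c$ is the exact threshold for this task when memory is unlimited.

**Intuition.** Imagine showing the algorithm a faint noisy copy of the current labels, of strength $h$. Measure how well its memory predicts this probe by a log-likelihood ratio per node. We maintain an upper bound of about $\chi h^2/4$. Any knowledge of the communities would contribute a term linear in $h$, so a quadratic bound rules out detection.

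One period changes the bound in three steps: reading a network, storing it, and letting the labels change. Together they give

$$\chi\ \longmapsto\ 1-\rho^4+\rho^4\Big(\frac{\chi}{1-\lambda^2\chi}-D\Big),\tag{4}$$

where $D$ is the loss from storage. For $D=0$, this map has a fixed point in $[1,\lambda^{-2})$ exactly when $\lambda\le\lambda_c$. We prove that every encoding incurs a loss $D$ of order at least $4^{-b}$. The fixed point therefore survives beyond $\lambda_c$ by that order.

For the algorithm, Eq. 2 is Gaussian elimination on a block tridiagonal matrix. Rounding a pivot has exactly the effect of adding noise to the corresponding network. Rounding errors therefore do not accumulate, however long the window.

**Comparison with Global Iteration.** A fixed number of eigenvectors stored to $O(\log n)$ bits per coordinate fits within every rate $b>0$. Theorem 1 therefore covers evolutionary methods that retain such eigenvectors. It also covers the final-period estimate of the simplified smoother in equation 2 of ref. 1, computed from such eigenvectors with any penalty.

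Rereading changes the answer. For every $\lambda>\lambda_c$, power iteration on the same block tridiagonal matrix detects the communities in $O(\log n)$ iterations (section S5). As in PisCES, each iteration combines one network with vectors from the adjacent periods. Spectral methods of this kind are due to refs. 4 and 6. What is new here is the cost of replacing them by a single pass.

## Discussion

In this model, global iteration has an advantage that no online summary of fixed rate removes. The advantage shrinks by a factor of four per additional bit per node pair, up to constants. Keeping all earlier summaries improves the gap in Eq. 3 by at most a constant factor over keeping only the latest.

We have not matched the constants $c$ and $C$, treated more than two communities, or bounded estimates that are revised using later networks. We also make no claim that the nonlinear PisCES iteration itself attains $\lambda_c$. Finally, the lower bound uses the continuity of the weights. A binary network can be stored exactly, and the corresponding trade-off is not determined by our argument.

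## SI Appendix

### S1. Probes and label changes

Logarithms are natural, and $u=n^{-1/4}$. Let $x$ be a label vector and $V$ some data. A *probe* of strength $h\ge0$ is $y=\sqrt h\,x+z$, with $z\sim N(0,I_n)$ independent of everything else. Its conditional density given $V$, relative to $N(0,I_n)$, is

$$L_h(y\mid V)=\sum_{x'}\mathbb P(x=x'\mid V)\,e^{\sqrt h\,y\cdot x'-hn/2}.$$

Define the score

$$g_h(x,V)=n^{-1}\,\mathbb E_z\log L_h(\sqrt h\,x+z\mid V).$$

We use the following properties.

- The exponent is at most $hn/2+\sqrt h\,\|z\|_1$. Hence $g_h\le h/2+\sqrt h\le h^2/4$ for $h\ge4$.
- On $0\le h\le4$, the score is $7$-Lipschitz in $\sqrt h$.
- The function $\log L_h$ is $\sqrt{hn}$-Lipschitz in $z$. For $h\le4$, Gaussian concentration gives $|n^{-1}\log L_h-g_h|\le u$ except with probability $2e^{-\sqrt n/8}$.
- With no data and uniform $x$, the score is $\psi(h)=\mathbb E\log\cosh(h+\sqrt h z_1)-h/2$. It satisfies $\psi(0)=0$ and $\psi'(h)=\frac12\mathbb E\tanh(h+\sqrt h z_1)\le h/2$.

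**Lemma 1.** *Let $V$ be a function of $Y_1,\dots,Y_t$, and let $0\le h\le4$. Except with probability $9e^{-\sqrt n/8}$,*

$$g_h(x_{t+1},V)\le g_{\rho^2h}(x_t,V)+(1-\rho^4)h^2/4+5u.$$

*Proof.* We first show that a probe of $x_{t+1,i}$ of strength $h$ can be simulated from a probe of $x_{ti}$ of strength $\rho^2h$. By Blackwell's theorem for two hypotheses (14), it suffices to show that every pair of acceptance probabilities attainable by a test of $x_{ti}=\pm1$ from the former is attainable from the latter.

Let $\Phi$ be the normal distribution function. A probe of strength $h$ attains the pair $(m+s,m-s)\in(0,1)^2$, with $s\ge0$, exactly when

$$f(s):=\Phi^{-1}(m+s)-\Phi^{-1}(m-s)\le2\sqrt h.$$

A label change replaces $s$ by $\rho s$. The derivative $(\Phi^{-1})'$ is convex, being the reciprocal of the positive concave function $\Phi'\circ\Phi^{-1}$. Thus $f$ is convex for $s\ge0$, and $f(\rho s)\le\rho f(s)\le2\rho\sqrt h$, as required.

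Let $y$ be the probe of $x_t$, and simulate $y'$ from it coordinatewise. Draw $x_{t+1}$ from its conditional law given $(x_t,y')$. Then $(V,x_t,x_{t+1},y')$ has the correct joint law, and $V\to y\to y'$ is a Markov chain.

Write $i(y;V)=\log[p(y\mid V)/p(y)]$. The Markov property gives $\mathbb E\,e^{i(y';V)-i(y;V)}=1$. Hence $i(y';V)\le i(y;V)+nu$ except with probability $e^{-nu}$. Each information density is a difference of two terms $\log L$, one with the data and one without. Replacing all four terms by their scores gives

$$g_h(x_{t+1},V)-\psi(h)\le g_{\rho^2h}(x_t,V)-\psi(\rho^2h)+5u$$

with the stated probability. Finally, $\psi(h)-\psi(\rho^2h)\le(1-\rho^4)h^2/4$. ∎

### S2. Reading a network

In this section and the next, fix $t$ and condition on the value of a function $Z$ of $Y_1,\dots,Y_{t-1}$. Write $\mathbb P$ for the conditional law, $x=x_t$, $Y=Y_t$, and $\nu$ for the law of $x$. Reversing all labels at all times preserves the model, so $\nu(x)=\nu(-x)$.

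Bounds on average scores would not suffice, because an algorithm could profit from an occasional lucky summary. We therefore prove bounds that survive conditioning on rare events.

Call an event $\mathcal E$ *admissible* if it is determined by $(x,Y)$ and $\mathbb P(\mathcal E)\ge e^{-\sqrt n}$. A subscript $\mathcal E$ denotes conditioning on it. Jensen's inequality gives two facts. For any variable $V$,

$$\mathbb E_{\mathcal E}\log\frac1{\mathbb P(\mathcal E\mid V)}\le\sqrt n.\tag{S1}$$

If $F$ is centered and sub-Gaussian with variance proxy $s^2$, then

$$\mathbb E_{\mathcal E}F\le\sqrt2\,s\,n^{1/4}.\tag{S2}$$

For a function $V$ of $Y$, put

$$R(h\mid V)=n^{-1}\,\mathbb E_{\mathcal E}\,\mathrm{KL}\big(\mathbb P_{\mathcal E}(y\in\cdot\mid V)\,\big\|\,N(0,I_n)\big).$$

Then

$$0\le R(h\mid V)-\mathbb E_{\mathcal E}\,g_h(x,(Z,V))\le n^{-1/2}.\tag{S3}$$

Indeed, $n$ times the difference is the expected divergence of $\mathbb P_{\mathcal E}(y\in\cdot\mid V)$ from $\mathbb P(y\in\cdot\mid V)$, which is at most $\log(1/\mathbb P(\mathcal E))$.

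Also, $R(h\mid V)=h/2-I_{\mathcal E}(x;y\mid V)/n$. Mutual information in a Gaussian channel is concave in $h$ (15). Thus $R(\cdot\mid V)$ is convex and vanishes at zero.

**Lemma 2.** *Let $\lambda\le1$, $\chi\ge1$ and $\lambda^2\chi<1$, and put $\chi^+=\chi/(1-\lambda^2\chi)$. Suppose that on an admissible event $\mathcal E$ we have $g_h(x,Z)\le\chi h^2/4+\delta$ for all $h\ge0$. Then, for an absolute constant $C_0$,*

$$R(h\mid Y)\le\chi^+h^2/4+\delta+C_0u,\qquad0\le h\le4.$$

*Proof.* We use interpolation at fixed overlap, following El Alaoui and Krzakala (16). Define

$$\mathcal Z(Y,y)=\sum_{x'}\nu(x')\exp\Big(\theta\sum_{i<j}Y_{ij}x_i'x_j'-\frac{\theta^2N}2+\sqrt h\,y\cdot x'-\frac{hn}2\Big),$$

and let $\mathcal Z(Y)$ be the same sum at $h=0$. Then $L_h(y\mid Z,Y)=\mathcal Z(Y,y)/\mathcal Z(Y)$. The denominator is the density of $Y$ relative to pure noise. Hence $\mathbb E[1/\mathcal Z(Y)]=1$, and Jensen's inequality gives

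$$-\mathbb E_{\mathcal E}\log\mathcal Z(Y)\le\sqrt n.\tag{S4}$$

Fix an $x$ satisfying the score bound. Let $\mathcal Z_q$ be the part of the numerator with $x\cdot x'=nq$. By the symmetry of $\nu$ and $z$, we have $\mathbb E_{W,z}\log\mathcal Z_{-q}\le\mathbb E_{W,z}\log\mathcal Z_q$ for $q\ge0$. So take $q\ge0$.

Consider the Gaussian fields

$$F_1(x')=\theta\sum_{i<j}W_{ij}x_i'x_j',\qquad F_0(x')=\lambda\sqrt q\,z'\cdot x',$$

where $z'$ is an independent standard normal vector. At two points with inner product $nr$, their covariances are $\lambda^2(nr^2-1)/2$ and $\lambda^2qnr$. The second exceeds the first by at most $\lambda^2(nq^2+1)/2$.

Interpolate along $\sqrt s\,F_1+\sqrt{1-s}\,F_0$, subtracting half its variance in the exponent. By Gaussian integration by parts, the derivative of the expected log partition function is half the two-replica average of $\operatorname{Cov}F_0-\operatorname{Cov}F_1$. It is therefore at most $\lambda^2(nq^2+1)/4$.

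The signal in $Y$ contributes the constant $\lambda^2(nq^2-1)/2$ to the exponent in $\mathcal Z_q$. After adding and subtracting $\lambda^2q\,x\cdot x'=\lambda^2nq^2$, the field $F_0$ merges with $y$ into a probe of strength $h+\lambda^2q$. Dropping the overlap constraint gives

$$\mathbb E_{W,z}\log\mathcal Z_q\le n\Big[g_{h+\lambda^2q}(x,Z)-\frac{\lambda^2q^2}4\Big]\le n\Big[\frac{\chi(h+\lambda^2q)^2-\lambda^2q^2}4+\delta\Big].$$

The maximum of the right side over $q$ is $n(\chi^+h^2/4+\delta)$.

There are at most $n+1$ nonempty parts, and each $\log\mathcal Z_q$ is $O(\sqrt n)$-Lipschitz in $(W,z)$. Summing the parts adds $O(\sqrt{n\log n})$ to the expected logarithm. By Eq. S2, conditioning on $\mathcal E$ adds $O(n^{3/4})$. Eqs. S3 and S4 complete the proof. ∎

### S3. Storing a network

**Lemma 3.** *There is $c_0=c_0(\rho)\in(0,1/2]$ such that the following holds for $\lambda\in[\lambda_c,1]$, $b>0$ and $n\ge n_0(\rho,b)$. Let $M=M(Y)$ take at most $2^{bN}$ values. Let $A_m\subseteq\{\pm1\}^n$ be sets for which $\mathcal E=\{x\in A_M\}$ is admissible. With $D=c_04^{-b}$,*

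$$R(h\mid M)\le R(h\mid Y)-Dh^2/4,\qquad0\le h\le4.$$

*Proof.* The difference $R(h\mid Y)-R(h\mid M)$ equals $I_{\mathcal E}(y;Y\mid M)/n$. We show that the posterior correlations have high entropy given $M$, while many probes determine them accurately.

Put $X=(x_ix_j)_{i<j}$ and $J=\theta Y$, both in $\mathbb R^N$. Given $Y$ and $\mathcal E$, the law of $x$ is proportional to $\nu(x)\mathbf 1_{A_M}(x)e^{J\cdot X}$. Let $\Gamma$ and $\Omega$ be the mean and covariance of $X$ under this law.

Write $\bar J$ for $J$ viewed as a symmetric matrix. Gaussian concentration and admissibility give, for large $n$,

$$\mathbb E_{\mathcal E}\|\bar J\|_{\rm op}\le4,\qquad\mathbb E_{\mathcal E}\|J\|_2^2\le2\theta^2N.\tag{S5}$$

*Step 1: a determinant bound.* We claim that there is $C_1=C_1(\rho)$ such that, for each fixed $\tau>0$ and large $n$,

$$\mathbb E_{\mathcal E}\log\det(\Omega+\tau I)\ge-C_1N.\tag{S6}$$

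We use the Hubbard–Stratonovich decomposition into product measures, as in ref. 17. Let $S=\bar J+\|\bar J\|_{\rm op}I\succeq0$ and $s=S^{1/2}x+z''$, with $z''$ an independent standard normal vector. Put $\omega=(Y,x_{t-1},s)$.

The likelihood of $s$ cancels the quadratic term $J\cdot X$. Thus, before conditioning on $\mathcal E$, the law $\pi_\omega$ of $x$ given $\omega$ is the product measure proportional to $e^{f\cdot x}$, where

$$f=S^{1/2}s+\operatorname{artanh}(\rho)\,x_{t-1}.$$

Its coordinate variances are $a_i=\cosh^{-2}f_i\ge e^{-2|f_i|}$. Expanding a quadratic form in centered coordinates shows that $\operatorname{Cov}_{\pi_\omega}X\succeq\operatorname{diag}(a_ia_j)_{i<j}$. Therefore

$$\log\det(\operatorname{Cov}_{\pi_\omega}X+\tau I)\ge-2(n-1)\|f\|_1.$$

Since $S^{1/2}s=Sx+S^{1/2}z''$, Eq. S5 gives $\mathbb E_{\mathcal E}\|f\|_1\le C(\rho)n$.

Now let $\pi_\omega'=\pi_\omega(\cdot\mid A_M)$. Marton's inequality (18) couples any law $\pi'$ with a product law $\pi$ so that the expected Hamming distance is at most $\sqrt{n\,\mathrm{KL}(\pi'\|\pi)/2}$. Let $d_\omega$ be this expected distance for $\pi_\omega'$ and $\pi_\omega$. Eq. S1 gives $\mathbb E_{\mathcal E}d_\omega\le n^{3/4}$. Under the coupling, $\mathbb E\|X-X'\|_2^2\le4nd_\omega$.

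The square roots of the eigenvalues of $\operatorname{Cov}X$ are the singular values of the map $v\mapsto v\cdot(X-\mathbb EX)$ into $L^2$. By Mirsky's inequality, the two ordered lists of singular values differ by at most $\sqrt{4nd_\omega}$ in Euclidean norm. The function $r\mapsto\log(r^2+\tau)$ is $\tau^{-1/2}$-Lipschitz. Replacing $\pi_\omega$ by $\pi_\omega'$ therefore changes the log determinant by at most $\sqrt{4nNd_\omega/\tau}$, whose expectation is $o(N)$.

Finally, $\Omega\succeq\mathbb E_{\mathcal E}[\operatorname{Cov}_{\pi_\omega'}X\mid Y]$. Monotonicity and concavity of $\log\det$ give Eq. S6.

*Step 2: entropy of the correlations.* Let $\Psi=\Gamma+\tau J$. On $\{M=m\}$, this is the gradient at $J$ of

$$J\longmapsto\log\sum_{x\in A_m}\nu(x)e^{J\cdot X}+\frac\tau2\|J\|_2^2.$$

This function is smooth and strongly convex. Its gradient is a diffeomorphism with Jacobian $\Omega+\tau I$.

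Let $\mathsf H$ denote differential entropy under $\mathbb P_{\mathcal E}$. The density of $J$ under this law is at most $e^{\sqrt n}(2\pi\theta^2)^{-N/2}$. Hence

$$\mathsf H(J\mid M)\ge\frac N2\log(2\pi\theta^2)-\sqrt n-bN\log2.$$

Changing variables for each $m$ and applying Eq. S6 yields

$$\mathsf H(\Psi\mid M)\ge\frac N2\log(c_1\theta^24^{-b}),\tag{S7}$$

where $c_1>0$ depends only on $\rho$.

*Step 3: many probes.* Let $h>0$ and $k=\lceil(\tau\theta h)^{-2}\rceil$. Given $Y$, draw $y^1,\dots,y^k$ independently from $\mathbb P_{\mathcal E}(y\in\cdot\mid Y)$. The estimate

$$\hat\Gamma_{ij}=\frac1{kh}\sum_{\ell=1}^ky_i^\ell y_j^\ell$$

is conditionally unbiased for $\Gamma_{ij}$. Its variance is at most $(1+h)^2/(kh^2)\le25\tau^2\theta^2$. By Eq. S5, $\mathbb E_{\mathcal E}\|\Psi-\hat\Gamma\|_2^2\le27\tau^2\theta^2N$.

As in Shannon's rate–distortion lower bound, the Gaussian maximum entropy property now gives

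$$\mathsf H(\Psi\mid M,\hat\Gamma)\le\frac N2\log(54\pi e\,\tau^2\theta^2).$$

Choose $\tau=c_22^{-b}$, with $c_2\le1$ and $54\pi e^3c_2^2\le c_1$. Conditional independence, data processing and Eq. S7 give

$$k\,I_{\mathcal E}(y;Y\mid M)\ge I_{\mathcal E}(y^1,\dots,y^k;Y\mid M)\ge I_{\mathcal E}(\hat\Gamma;\Psi\mid M)\ge N.$$

For large $n$ we have $k\le2(\tau\theta h)^{-2}$, so $I_{\mathcal E}(y;Y\mid M)\ge\tau^2\lambda^2h^2(n-1)/4$. The lemma follows with $c_0=c_2^2\lambda_c^2/2$. ∎

### S4. Proof of Theorem 1

Set $c=\rho^4c_0/16$, $\varepsilon=c4^{-b}=\rho^4D/16$ and $\chi=1+\rho^2$. An algorithm can lower $\lambda$ by adding independent noise and rescaling, so we may assume $\lambda^2=\lambda_c^2+\varepsilon$. We then condition on all its random numbers.

We have $1-\lambda^2\chi=\rho^2-\varepsilon\chi\ge\rho^2/2$. In particular $\lambda<1$, and

$$\chi^+\le\frac\chi{\rho^2}+\frac{8\varepsilon}{\rho^4}=\frac\chi{\rho^2}+\frac D2.$$

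Put $\alpha=(\chi^+-D)/4$ and $\alpha'=(\chi^+-D/2)/4$. Then $0<\alpha<\alpha'$, and

$$\rho^4\alpha'+(1-\rho^4)/4\le\chi/4.\tag{S8}$$

Let $\delta=C_2u$ and $\delta'=\delta+C_0u$, where $C_2=C_2(\rho,b)$ is large enough that

$$(\alpha/\alpha')\delta'+6u\le\delta.\tag{S9}$$

Write $Z_t=(M_1,\dots,M_t)$. Call period $t$ *quiet* if

$$g_h(x_t,Z_{t-1})\le\chi h^2/4+\delta\qquad\text{for all }h\ge0.$$

Period 1 is quiet because $\psi(h)\le h^2/4$. We show that quietness persists.

Condition on $Z_{t-1}$, and fix $h_0\in[0,4]$. Let $\mathcal E$ be the event that period $t$ is quiet and

$$g_{h_0}(x_t,Z_t)>\alpha'h_0^2+(\alpha/\alpha')\delta'.\tag{S10}$$

This event has the form $\{x_t\in A_{M_t}\}$. Suppose it is admissible. Lemmas 2 and 3 give $R(h\mid M_t)\le\alpha h^2+\delta'$ on $[0,4]$.

Convexity lets us reduce the additive error. Let $h_*=\sqrt{\delta'/\alpha}$, which is less than 4 for large $n$. For $h\le h_*$, convexity and $R(0\mid M_t)=0$ give

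$$R(h\mid M_t)\le2\sqrt{\alpha\delta'}\,h\le\alpha'h^2+(\alpha/\alpha')\delta'.$$

For $h\ge h_*$ the same final bound holds, because

$$\alpha h^2+\delta'\le\alpha'h^2+(2-\alpha'/\alpha)\delta'\le\alpha'h^2+(\alpha/\alpha')\delta'.$$

At $h=h_0$, this contradicts Eqs. S3 and S10. Hence $\mathcal E$ has probability less than $e^{-\sqrt n}$, whatever the value of $Z_{t-1}$.

Apply this conclusion with $h_0=\rho^2h$, together with Lemma 1, at each $h=(j/n)^2$ for $0\le j\le2n$. Use the Lipschitz bound between these points and the bound $g_h\le h^2/4$ for $h\ge4$. By Eqs. S8 and S9,

$$\mathbb P(t\text{ is quiet and }t+1\text{ is not})\le10(2n+1)e^{-\sqrt n/8}.$$

Thus all periods up to $\exp(n^{1/3})$ are quiet with probability $1-O(1/n)$.

It remains to bound the overlap. Condition on $Z_{t-1}$, and now let $\mathcal E$ be the event that period $t$ is quiet. If it is not admissible, it contributes at most $e^{-\sqrt n}$ to the expected overlap. Otherwise Lemma 2 applies.

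The vector $v_t$ is a function of $Y_t$, and $\mathbb E\,e^{(v\cdot z)^2/4}=\sqrt2$ for each unit vector $v$. The variational formula for relative entropy gives

$$\tfrac14\big(1+hn\,\mathbb E_{\mathcal E}\mathrm{ov}_t\big)=\tfrac14\mathbb E_{\mathcal E}(v_t\cdot y)^2\le n\big(\chi^+h^2/4+\delta'\big)+\log\sqrt2.$$

Taking $h=n^{-1/8}$ proves Theorem 1. ∎

For unlimited memory and $\lambda<\lambda_c$, the same proof works without Lemma 3. Take $M_t=Y_t$, $\alpha=\chi^+/4$ and $\alpha'=\chi/(4\rho^2)>\alpha$.

### S5. Proof of Theorem 2

**Random matrix facts.** Let $\Xi_1,\dots,\Xi_w$ be independent real symmetric matrices with zero diagonal. Suppose the entries of $\sqrt n\,\Xi_t$ above the diagonal are independent copies of a fixed centered variable with variance 1 and all moments finite. For fixed symmetric $w\times w$ matrices $A_0,\dots,A_w$, put

$$Q_n=A_0\otimes I+\sum_tA_t\otimes\Xi_t,\qquad Q=A_0\otimes1+\sum_tA_t\otimes s_t,$$

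where the $s_t$ are free standard semicircular elements. We use three published results.

(a) With probability tending to one, the spectrum of $Q_n$ lies in any given neighborhood of the spectrum of $Q$ (19). For each polynomial $p$, the normalized traces of the blocks of $p(Q_n)$ converge in probability to those of $p(Q)$ (20).

(b) Lehner's formula (21; see equation 1.6 of ref. 22) states that

$$\lambda_{\max}(Q)=\inf_{V\succ0}\lambda_{\max}\Big(A_0+V^{-1}+\sum_tA_tVA_t\Big).$$

(c) If $Q$ is invertible, the matrix $\mathcal G$ of normalized block traces of $Q^{-1}$ satisfies $(A_0-\sum_tA_t\mathcal GA_t)\mathcal G=I$. This is the matrix Dyson equation (23), extended to real points outside the spectrum by continuity.

**Choice of parameters.** Suppose that $\mu:=\lambda/\sqrt{1+\sigma^2}>\lambda_c$. Let $B=(\rho^{2|s-t|})_{s,t\le w}$. Its largest eigenvalue $\Lambda$ is simple and has a unit eigenvector $a$ with positive entries.

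Row sums give $\Lambda\le\lambda_c^{-2}$, and the constant test vector shows that $\Lambda\to\lambda_c^{-2}$ as $w\to\infty$. Fix $w$ with $\mu^2\Lambda>1$. Let $\kappa_0=1/(\mu\Lambda)$, so that $\kappa_0^2\Lambda<1$. We will take $\kappa\in[\kappa_0/2,\kappa_0)$ close to $\kappa_0$.

**Rounding as noise.** First run Eq. 2 with no limit on the stored integers. Given the labels, all the networks and the earlier dithers, each rounding error is uniform on $[-\Delta/2,\Delta/2]$. The errors are therefore independent of one another and of the model. It follows that the $P_t$ are the exact block pivots of

$$H=(\Sigma^{-1}+\kappa^2I)\otimes I-\kappa\bigoplus_{t\le w}\frac{Y_t+U_t}{\sqrt{n(1+\sigma^2)}},$$

where the symmetric matrices $U_t$ have independent centered uniform entries of variance $\sigma^2$.

Let $F$ be the $nw\times w$ matrix whose $t$th column has $x_t/\sqrt n$ in block $t$ and zeros elsewhere. Then $H=H_0-\kappa\mu FF^\top$, where $H_0$ is independent of the labels. Up to a diagonal matrix of norm $O(n^{-1/2})$, $H_0$ has the form $Q_n$ with

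$$A_0=\Sigma^{-1}+\kappa^2I,\qquad A_t=-\kappa e_te_t^\top.$$

**The noise matrix.** Apply (b) to $-Q$, with $V=\Sigma+r\,\Sigma\operatorname{diag}(a)\Sigma$ and small $r>0$. The diagonal of $\Sigma\operatorname{diag}(a)\Sigma$ is $Ba=\Lambda a$. Hence

$$-A_0+V^{-1}+\kappa^2\operatorname{diag}(V)=-r(1-\kappa^2\Lambda)\operatorname{diag}(a)+O(r^2).$$

Thus $Q\succeq2c_3I$ for some $c_3>0$, uniformly over $0\le\kappa\le\kappa_0$. By (a), $H_0\succeq c_3I$ with probability tending to one. Write $G=H_0^{-1}$.

The equation in (c) reads

$$\big(\Sigma^{-1}+\kappa^2I-\kappa^2\operatorname{diag}(\mathcal G)\big)\mathcal G=I.$$

The matrix $\Sigma$ solves it for every $\kappa$. By the implicit function theorem, $\mathcal G=\Sigma$ for small $\kappa$. Since $Q$ stays invertible, $\mathcal G$ is analytic in $\kappa$, so the equality holds on all of $[0,\kappa_0]$. Polynomial approximation and (a) now give $n^{-1}\operatorname{tr}G_{st}\to\rho^{|s-t|}$ in probability.

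The label trajectories are independent across nodes and independent of $G$. Given $G$ with $\|G\|\le1/c_3$, the variable $x_s^\top G_{st}x_t/n$ has mean $\rho^{|s-t|}n^{-1}\operatorname{tr}G_{st}$ and variance $O(1/n)$. Therefore

$$F^\top GF\to B\quad\text{in probability}.\tag{S11}$$

**The estimate.** Let $\eta=(\kappa\mu)^{-1}-\Lambda>0$. By Eq. S11, $H\succ0$ with probability tending to one. The Woodbury identity gives

$$H^{-1}=G+GF\big[(\kappa\mu)^{-1}I-F^\top GF\big]^{-1}F^\top G.$$

Put $\xi=GFa$. With probability tending to one,

$$\|\eta H^{-1}-\xi\xi^\top\|\le C_3\eta,\tag{S12}$$

where $C_3$ does not depend on $\eta$. Moreover, $\|\xi\|\le1/c_3$, and Eq. S11 gives $\langle\xi_t,x_t\rangle/\sqrt n\to\Lambda a_t>0$ for each block $t$.

The last diagonal block of $H^{-1}$ is $P_w^{-1}$. Fix $\eta$ small enough. By Eq. S12, the leading eigenvector of $P_w^{-1}$ then has overlap at least $(c_3\Lambda a_w)^2/2$, with probability tending to one. This is the output of the algorithm.

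Later label changes are independent of this vector, so retaining it for $j\le w$ periods keeps at least a fraction $\rho^{2j}$ of its expected overlap. All windows have the same law. This proves the accuracy claim.

**The memory.** Suppose $\lambda\le1$ and $0<\sigma\le1$, so that $\lambda_c^2/2\le\kappa\le1$. Positivity of $H$ gives $0\prec P_t\preceq H_{tt}$. Also $\|H_{tt}\|\le\lambda_c^{-2}+5$ with probability tending to one. This bound does not depend on $w$ or $\eta$.

The $N+n$ stored integers therefore form a vector of norm at most

$$\|P_t\|_F/\Delta+\sqrt{N+n}\le C(\rho)\sqrt{N+n}/\sigma.$$

By a volume comparison, there are at most $(C_4/\sigma)^{N+n}$ such vectors, where $C_4=C_4(\rho)$. The algorithm stores the index of its vector in this list. It abandons the window if the norm bound fails, which has vanishing probability. Including the retained estimate, it uses at most

$$(N+n)\log_2(C_4/\sigma)+O(n\log n)$$

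bits. For $\sigma=2C_42^{-b}$, this is at most $bN$ when $n$ is large.

Set $C=4C_4^2$, so that the hypothesis of Theorem 2 reads $\lambda^2>\lambda_c^2+\sigma^2$. If $\lambda\le1$, it implies both $\sigma\le1$ and $\mu>\lambda_c$, as required. If $\lambda>1$, take $w=1$ and $\sigma=0$ instead, and nothing needs to be stored. ∎

**Rereading.** Take $\sigma=0$ and any $\lambda>\lambda_c$. For small $\eta$, Eq. S12 shows that the bottom eigenvector of $H$ is close to $\pm\xi/\|\xi\|$ and is separated from the rest of the spectrum by a constant gap. Since $\|H\|=O(1)$, shifted power iteration from a random start approximates it in $O(\log n)$ steps. Because $H$ is block tridiagonal, each update at period $t$ uses only $Y_t$ and the vectors at periods $t-1$, $t$ and $t+1$.

## References

1. Liu F, Choi D, Xie L, Roeder K (2018) Global spectral clustering in dynamic networks. *Proc Natl Acad Sci USA* 115:927–932.
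2. Chi Y, Song X, Zhou D, Hino K, Tseng BL (2007) Evolutionary spectral clustering by incorporating temporal smoothness. *Proc 13th ACM SIGKDD*, pp 153–162.
3. Ghasemian A, Zhang P, Clauset A, Moore C, Peel L (2016) Detectability thresholds and optimal algorithms for community structure in dynamic networks. *Phys Rev X* 6:031005.
4. Dall'Amico L, Couillet R, Tremblay N (2020) Community detection in sparse time-evolving graphs with a dynamical Bethe-Hessian. arXiv:2006.04510.
5. Yang X, Lin B, Sen S (2024) Fundamental limits of community detection from multi-view data: Multi-layer, dynamic and partially labeled block models. arXiv:2401.08167.
6. Yang X, Sen S, Lu YM (2026) Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894.
7. Yun SY, Lelarge M, Proutiere A (2014) Streaming, memory limited algorithms for community detection. arXiv:1411.1279.
8. Wu Y, et al. (2021) Streaming belief propagation for community detection. arXiv:2106.04805.
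9. Dudeja R, Hsu D (2024) Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Ann Stat* 52:131–156.
10. Garg S, Hastings J, Pabbaraju C, Sharan V (2026) A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.
11. Wu X, Barnes LP, Özgür A (2019) "The capacity of the relay channel": Solution to Cover's problem in the Gaussian case. *IEEE Trans Inf Theory* 65:255–275.
12. Deshpande Y, Abbe E, Montanari A (2017) Asymptotic mutual information for the balanced binary stochastic block model. *Inf Inference* 6:125–170.
13. Schuchman L (1964) Dither signals and their effect on quantization noise. *IEEE Trans Commun Technol* 12:162–165.
14. Blackwell D (1953) Equivalent comparisons of experiments. *Ann Math Stat* 24:265–272.
15. Guo D, Shamai S, Verdú S (2005) Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans Inf Theory* 51:1261–1282.
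16. El Alaoui A, Krzakala F (2018) Estimation in the spiked Wigner model: A short proof of the replica formula. *Proc IEEE Int Symp Inf Theory*.
17. Bauerschmidt R, Bodineau T (2019) A very simple proof of the LSI for high temperature spin systems. *J Funct Anal* 276:2582–2588.
18. Marton K (1986) A simple proof of the blowing-up lemma. *IEEE Trans Inf Theory* 32:445–446.
19. Anderson GW (2013) Convergence of the largest singular value of a polynomial in independent Wigner matrices. *Ann Probab* 41:2103–2181.
20. Anderson GW, Guionnet A, Zeitouni O (2010) *An Introduction to Random Matrices* (Cambridge Univ Press), section 5.4.
21. Lehner F (1999) Computing norms of free operators with matrix coefficients. *Am J Math* 121:453–486.
22. Bandeira AS, Cipolloni G, Schröder D, van Handel R (2024) Matrix concentration inequalities and free probability II. Two-sided bounds and applications. arXiv:2406.11453.
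23. Haagerup U, Thorbjørnsen S (2005) A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. *Ann Math* 162:711–775.
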